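# A fourth-root law for the convergence of factorable relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** For smooth factors, McCormick relaxations converge quadratically as the host box shrinks, and so do the envelopes. They differ in the prefactor. This article determines how small the ratio of the prefactors can be made by reformulation. The relaxations considered have $s$ variables, which stand for piecewise analytic functions chosen with knowledge of the given function but not of the box. All valid linear equations are imposed, as are all valid convex constraints in at most $d$ variables, for a fixed $d\ge7$. For quadratic functions of up to $m^7$ variables, on small cubes with $m$ free variables, the optimal worst-case ratio is $(m/\log s)^{1/4}$ up to powers of $\log m$. This holds for all $s$ between a fixed power of $m$ and $e^m$. For every factorable function with $\mathcal C^3$ intrinsic functions, a reformulation of quadratic size attains the ratio $4m^{1/4}$ on small boxes of any shape. With McCormick's rules alone, the ratio can be of order $\sqrt m$ under every factorization. Finally, for a quadratic function that is strongly convex on the $m$-dimensional boxes, every reformulation of polynomial size leaves a cluster of $m^{m/8-o(m)}$ grid cubes once a suitable linear term is added and variables are fixed. The exponent $1/8$ is sharp.

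**Keywords** Global optimization · Convex relaxation · McCormick · Auxiliary variables · Convergence rate · Cluster effect

## 1 Introduction

General-purpose branch-and-bound (B&B) solvers relax a nonconvex function by breaking it into simple factors. The relaxations of the factors are either propagated by the rules of McCormick [14,22] or imposed on auxiliary variables [19,21]. The decomposition is usually made before branching starts, and only the bounds and coefficients change from node to node. A function has many decompositions, and further variables and redundant constraints can be added to each. It is therefore natural to ask how good the best reformulation is.

Bompadre and Mitsos [5] showed that McCormick relaxations built from envelopes of smooth factors have quadratic pointwise convergence, and that no scheme does better for a nonlinear $\mathcal C^2$ function. They named the analysis of relaxations with auxiliary variables as future work. They also remarked that relaxations tend to deteriorate with the dimension, which would make B&B worse than exponential. Their calculus was later extended to multivariate outer functions [15]. Wechsung et al. [24], refining [7], showed that at second order the prefactor governs the number of boxes that cluster around a minimizer. Since the order cannot be raised, the remaining question is how the best attainable prefactor grows with the dimension.

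For one particular reformulation the answer is known. Settling a question from [13], Boland et al. [4] proved that the term-by-term relaxation of a bilinear function of $m$ variables loses a factor of order $\sqrt m$ against the envelopes in the worst case. There are also lower bounds for approximating the semidefinite cone by linear or small semidefinite constraints [3,8,20], but these concern approximations that ignore the objective. Once both a quadratic objective and the box are known, a few tailored cuts reproduce the semidefinite bound, see [10]. A reformulation for B&B lies between these cases: it may be tailored to the function, but it has to serve all boxes. For interval extensions, a lower bound that holds for all formulas of a function is due to Hertling [11].

The main result of this article is that the optimal loss in this setting is $(m/\log s)^{1/4}$, up to powers of $\log m$. Here $s$ is the size of the reformulation and $m$ is the number of free variables of the box, out of at most $m^7$ variables in total. Thus a reformulation of polynomial size lowers the exponent from $1/2$ to $1/4$, and lowering it by a further $\delta>0$ requires size $\exp(m^{4\delta-o(1)})$. The lower bound allows arbitrary piecewise analytic auxiliary functions and exact convex hulls of every group of boundedly many of them. It does not cover methods that choose new dense terms on each box, such as $\alpha$BB [1].

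Section 2 defines the loss and the class of relaxations. Section 3 treats McCormick's rules under arbitrary factorizations. In Sect. 4 the reformulation with fourth-root loss is constructed, and in Sect. 5 the matching lower bound is proved. Section 6 derives the size of the cluster, and Sect. 7 gives conclusions and open questions.

## 2 Basic concepts

Let $Z\subset\mathbb R^n$ be a compact box with nonempty interior. A box $Y\subset Z$ has a center $\bar z$, radii (half edge lengths) $r_i\ge0$ and diameter $w(Y)$. Its *free variables* are $S=\{i:r_i>0\}$, and its *dimension* is $m=|S|$. It is a *cube* of radius $r$ if $r_i=r$ for all $i\in S$.

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the sum of the absolute values of the entries. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ is the trace inner product. Further, $\|H\|_{\infty\to1}$ is the maximum of $x^THy$ over vectors with entries in $[-1,1]$. Subscripted index sets denote subvectors and submatrices.

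**Definition 1** (*Gap*) A *scheme of estimators* of $f:Z\to\mathbb R$ assigns to each box $Y\subset Z$ a convex function $f_Y^u\le f$ and a concave function $f_Y^o\ge f$ on $Y$ [5]. Its *gap* is
$$\operatorname{gap}(Y)=\sup_{z\in Y}\big(f_Y^o(z)-f_Y^u(z)\big).$$
The gap of the envelopes of $f$ on $Y$ is denoted $\operatorname{gap}^*(Y)$.

Quadratic pointwise convergence in the sense of [5] means $\operatorname{gap}(Y)=O(w(Y)^2)$.

**Definition 2** (*Loss*) The *loss* of a scheme on a family of boxes is the infimum of all $\rho\ge0$ such that
$$\operatorname{gap}(Y)\le\rho\operatorname{gap}^*(Y)+o\big(w(Y)^2\big)$$
uniformly over the family as $w(Y)\to0$.

### 2.1 Envelopes and αBB relaxations

**Lemma 1** *Let $H=\nabla^2f(\bar z)$ and $\hat H=(r_iH_{ij}r_j)_{i,j\in S}$. If $f$ is quadratic, then*
$$\tfrac12\|\hat H\|_{\infty\to1}\le\operatorname{gap}^*(Y)\le\|\hat H\|_{\infty\to1}\le m\|\hat H\|.$$
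*If $f$ is $\mathcal C^3$, the same holds up to $O(w(Y)^3)$.*

*Proof* Affine terms do not affect the gap, so after rescaling we may take $f(u)=\frac12u^T\hat Hu$ on $[-1,1]^S$. The constants $\min f$ and $\max f$ are estimators. Averaging over $\pm u$ shows that the envelopes take these values at $0$. Hence $\operatorname{gap}^*=\max f-\min f$. This gives the upper bound, and the lower bound follows from $\frac12x^T\hat Hy=f(\frac{x+y}2)-f(\frac{x-y}2)$. Replacing a $\mathcal C^3$ function by its quadratic Taylor polynomial changes the envelopes by $O(w(Y)^3)$. □

We use the factorization form of Grothendieck's inequality, with the constant $K_G<1.783$. The symmetric version below is obtained by averaging the row and column weights of the usual statement.

**Proposition 1** (Grothendieck's Inequality) [17] *For every symmetric matrix $\hat H$ there is a diagonal matrix $\Lambda=\operatorname{diag}(\lambda_i)$ with $-\Lambda\preceq\hat H\preceq\Lambda$ and $\operatorname{tr}\Lambda\le K_G\|\hat H\|_{\infty\to1}$.*

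For quadratic $f$, the $\alpha$BB estimators $f\pm\frac12\sum_{i\in S}\lambda_i\big((z_i-\bar z_i)^2/r_i^2-1\big)$ have gap $\operatorname{tr}\Lambda$. So a diagonal shift that is optimized anew for each box has loss at most $2K_G$ in every dimension.

### 2.2 Factorizations and liftings

**Definition 3** (*Factorization*) A *factorization* of $f$ is a finite sequence of functions $v_j$ on $Z$ that starts with the coordinates and ends with $f$. Each further *factor* is a constant, a sum $v_a+v_b$, a product $v_av_b$, or a composition $\varphi(v_a)$, where $a,b<j$. Unless stated otherwise, the univariate *intrinsic functions* $\varphi$ are continuous, and analytic except at finitely many points.

McCormick's rules compute estimators $v_j^u,v_j^o$ from those of the arguments and from a box $T$ of bounds for the arguments, valid on $Y$. We need only the following property, which is immediate from the rules in [5,14,22].

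**(M)** Let $\pi\in T$, and suppose each coordinate of $\pi$ lies between the estimators of the corresponding argument at $z$. Then $[v_j^u(z),v_j^o(z)]$ contains the values at $\pi$ of both envelopes of the operation on $T$.

The next definition is meant to include any way of adding variables and constraints of bounded arity to a factorization.

**Definition 4** (*Lifting*) A *lifting* of $f$ of *size* $s$ is a continuous map $v:Z\to\mathbb R^s$ with $v_i(z)=z_i$ for $i\le n$ and $v_s=f$. It is *piecewise analytic* if it is real analytic on an open dense subset of $Z$. For an integer $d\ge1$ let
$$R_d(Y)=\big\{p\in\operatorname{aff}v(Y):\ p_J\in\operatorname{conv}v_J(Y)\text{ for all }J\subset\{1,\dots,s\},\ |J|\le d\big\}.$$
The *lifted scheme of arity $d$* takes $f_Y^u(z)$ and $f_Y^o(z)$ to be the minimum and maximum of $p_s$ over all $p\in R_d(Y)$ with $(p_1,\dots,p_n)=z$.

The set $R_d(Y)$ is compact and convex, contains $v(Y)$, and increases with $Y$. It satisfies every linear equation valid on $v(Y)$ and every valid convex constraint in at most $d$ variables, however their coefficients depend on $Y$.

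For example, a factorization is a piecewise analytic lifting. Its scheme of arity $3$ is at least as tight as the auxiliary variable relaxation. By (M) and induction, $v_j^u(z)\le p_j\le v_j^o(z)$, so it is also at least as tight as the McCormick scheme. Larger fixed values of $d$ cover multivariate outer functions of bounded arity [22], bound-factor products of bounded degree [18] and semidefinite constraints on small submatrices [3]. Dense cuts in directions fixed in advance are covered by adding $a^Tz$ and $(a^Tz)^2$ as components.

A point $p\in R_d(Y)$ defines a linear functional $E$ on the span of the functions $1,v_1,\dots,v_s$ on $Y$, by $E1=1$ and $Ev_j=p_j$. If $g$ is an affine combination of at most $d$ components, then
$$\min_Yg\le Eg\le\max_Yg.\tag{1}$$

## 3 McCormick relaxations

We first show that the McCormick prefactor has a lower bound that depends only on the function. No choice of factorization avoids it, and neither do exact bounds for the factors.

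**Theorem 1** *For every factorization of $f$ and all $\bar z$ in an open dense subset of $Z$, the McCormick scheme satisfies*
$$\operatorname{gap}(Y)\ge\tfrac12\big|\nabla^2f(\bar z)\big|_1\,r^2-o(r^2)$$
*on the $n$-dimensional cubes $Y$ with center $\bar z$ and radius $r\to0$.*

*Proof* By induction over the factors, the following holds near each point $\bar z$ of an open dense set. Every factor is analytic, and is either constant or has nonzero gradient. No nonconstant argument takes an exceptional value of its intrinsic function.

Put $A_j=|\nabla v_j(\bar z)|_1$ and $B_j=\frac12|\nabla^2v_j(\bar z)|_1$. We show that $[v_j^u(\bar z),v_j^o(\bar z)]$ contains an interval $I_j\ni v_j(\bar z)$ of length $B_jr^2-o(r^2)$. For coordinates and locally constant factors take $I_j=\{v_j(\bar z)\}$. For sums the claim follows from (M) and the triangle inequality.

For each argument $v_a$ there is $h_a=A_ar+O(r^2)$ such that $\pi_a\pm h_a\in v_a(Y)$ for all $\pi_a\in I_a$, with $h_a=0$ if $v_a$ is constant. Let $v_j=\varphi(v_a)$ be nonconstant. By (M), its interval contains $\varphi(\pi_a)$ and $\frac12(\varphi(\pi_a+h_a)+\varphi(\pi_a-h_a))$ for all $\pi_a\in I_a$. Its length is therefore at least
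$$\big(|\varphi'|B_a+\tfrac12|\varphi''|A_a^2\big)r^2-o(r^2),$$
with derivatives taken at $v_a(\bar z)$. If $v_j=v_av_b$, the interval contains $\pi_a\pi_b\pm h_ah_b$, so its length is at least
$$\big(|v_b(\bar z)|B_a+|v_a(\bar z)|B_b+2A_aA_b\big)r^2-o(r^2).$$
By the chain and product rules, both coefficients are at least $B_j$. □

*Example 1* Let $f(x,y)=x^TGy$ with a Hadamard matrix $G$ of order $k$, as in [4], and let $m=n=2k$. Theorem 1 gives $\operatorname{gap}(Y)\ge k^2r^2-o(r^2)$, while Lemma 1 gives $\operatorname{gap}^*(Y)\le2k^{3/2}r^2$. Hence the McCormick scheme has loss at least $\sqrt{m/8}$ for every factorization of $f$.

## 4 Liftings with fourth-root loss

The exponent in Example 1 can be halved by adding the partial derivatives of $f$, and the pairwise products of factors, as variables. The proof applies the Cauchy–Schwarz inequality to each pair $(z_i,\partial_if)$, which replaces the Hessian by its square. Spectral bounds have been certified by local constraints before, notably by O'Donnell and Schramm [16].

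For the larger liftings we need a lemma, whose proof uses Maurey's sampling argument.

**Lemma 2** *Let $W$ be a symmetric $m\times m$ matrix whose principal submatrices of order at most $t+1$ are positive semidefinite, where $t\ge1$. Then $\|W\|_*\le\sqrt{1+m/t}\,\operatorname{tr}W$.*

*Proof* Choose an orthonormal basis $b_1,\dots,b_m$ with $\sum_ie_i^TWb_i=\|W\|_*$. Let $\tilde b_i=\frac mt\sum_{\nu=1}^t(b_i)_{j_\nu}e_{j_\nu}$, where the indices $j_\nu$ are independent and uniform. Then $\mathbb E\tilde b_i=b_i$ and $\sum_i\mathbb E\tilde b_i\tilde b_i^T=(1-\frac1t+\frac mt)\mathrm{Id}$. By assumption,
$$e_i^TW\tilde b_i\le W_{ii}^{1/2}\big(\tilde b_i^TW\tilde b_i\big)^{1/2}.$$
Sum over $i$, take expectations and apply the Cauchy–Schwarz inequality. □

**Theorem 2** *Let $f$ have a factorization with $\sigma$ factors, in which each intrinsic function is $\mathcal C^3$ (not necessarily analytic) on an open interval containing the range of its argument.*

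1. *There is a lifting of size $O(\sigma^2)$ whose scheme of arity $7$ satisfies, for all $m$ and all boxes of dimension $m$,*
$$\operatorname{gap}(Y)\le4m^{1/4}\operatorname{gap}^*(Y)+O\big(w(Y)^{5/2}\big).$$
2. *For an integer $t\ge1$, adding at most $2(4n^2+3n)^{t+1}$ components replaces $4m^{1/4}$ by $6(m/t)^{1/4}$ on all boxes of dimension $m\ge t$ whose nonzero radii differ by a factor of at most $2^n$.*

*The remainder constants depend on the factorization and on $Z$, but not on $Y$. The liftings are analytic if the intrinsic functions are.*

*Proof* By reverse-mode differentiation [9], the factorization extends to one with $O(\sigma)$ factors that contains all $\partial_if$. Its intrinsic functions are $\mathcal C^2$. The lifting consists of these factors and all their pairwise products, including squares.

Fix $Y$ and $p\in R_7(Y)$, and write $w=w(Y)$. All derivatives are taken at $\bar z$. Consider the functions $u=z-\bar z$ and $\delta_j=v_j-v_j(\bar z)$ on $Y$, and put $X=E(uu^T)$. By (1), $|X_{ij}|\le r_ir_j$.

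We claim that for all factors
$$E(\delta_j\delta_l)=\nabla v_j^TX\nabla v_l+O(w^3).\tag{2}$$
This is clear for two coordinates, or if one factor is a constant. Otherwise, say, $v_j$ is computed from $v_a$ and possibly $v_b$. Then $\delta_j=\alpha\delta_a+\beta\delta_b+O(w^2)$ on $Y$, where $\nabla v_j=\alpha\nabla v_a+\beta\nabla v_b$ is the chain rule. The function $(\delta_j-\alpha\delta_a-\beta\delta_b)\delta_l$ is $O(w^3)$ on $Y$. It is an affine combination of the seven components $v_jv_l,v_av_l,v_bv_l,v_j,v_a,v_b,v_l$. So (2) follows from (1) by induction on $j+l$.

For the original factors we have $\delta_j=\delta_a+\delta_b$, or $\delta_j=v_b(\bar z)\delta_a+v_a(\bar z)\delta_b+\delta_a\delta_b$, or $\delta_j=\varphi'\delta_a+\frac12\varphi''\delta_a^2+O(w^3)$. By (1), (2) and induction, $E\delta_j=\nabla v_j^TEu+\frac12\langle\nabla^2v_j,X\rangle+O(w^3)$. In particular,
$$Ef=f(\bar z)+\nabla f^TEu+\tfrac12\langle H,X\rangle+O(w^3).\tag{3}$$

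Let $\eta_i=\partial_if-\partial_if(\bar z)$. Each function $(\alpha u_i+\beta\eta_i)^2$ involves five components, so (1) gives $E\eta_i^2\ge0$ and $(Eu_i\eta_i)^2\le r_i^2E\eta_i^2$. Put $\hat X=(X_{ij}/(r_ir_j))_{i,j\in S}$. Applying (2) to both sides and summing over $i$ yields, for a constant $C$,
$$|\langle H,X\rangle|\le\sum_{i\in S}\big((\hat H\hat X\hat H)_{ii}+Cw^5\big)^{1/2}+O(w^3).$$
Take $\Lambda$ from Proposition 1 and increase each $\lambda_i$ by $w^{5/2}$. Put $A=\Lambda^{-1/2}\hat H\Lambda^{-1/2}$ and $X'=\Lambda^{1/2}\hat X\Lambda^{1/2}$, so that $\|A\|\le1$. The Cauchy–Schwarz inequality with weights $\lambda_i$ gives
$$|\langle H,X\rangle|\le(\operatorname{tr}\Lambda)^{1/2}\big(\langle A^2,X'\rangle+Cmw^{5/2}\big)^{1/2}+O(w^3).$$
Suppose that $\langle A^2,X'\rangle\le\kappa\operatorname{tr}\Lambda$ for all $p$, with $\kappa\ge1$. Then $|\langle H,X\rangle|\le\sqrt\kappa\operatorname{tr}\Lambda+O(w^{5/2})$. Two points of $R_7(Y)$ over the same $z$ have the same $Eu$. Hence (3) and Lemma 1 imply
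$$\operatorname{gap}(Y)\le2K_G\sqrt\kappa\,\operatorname{gap}^*(Y)+O(w^{5/2}).\tag{4}$$
Since $|\hat X_{ij}|\le1$, we have $\langle A^2,X'\rangle\le\|A^2\|_F\|X'\|_F\le\sqrt m\operatorname{tr}\Lambda$. This proves the first part.

For the second part, add $a^Tz$ and $(a^Tz)^2$ for all vectors $a$ with at most $t+1$ nonzero entries, each in $\{\pm2^{-j}:0\le j\le2n\}$. Then $a^TXa\ge0$ for these vectors.

Let $b\in\mathbb R^S$ be nonzero with at most $t+1$ nonzero entries. Put $a_i=b_i/r_i$, and scale $b$ so that $\max|a_i|=1$. Round the $a_i$ independently and without bias to their neighbors in $\{0\}\cup\{\pm2^{-j}:0\le j\le 2n\}$. The variances are at most $(a_i^2+2^{-4n})/4$. Since $|b|\ge2^{-n}\max r_i$, taking expectations gives
$$0\le b^T\hat Xb+\tfrac14\sum_{i\in S}r_i^2\big(a_i^2+2^{-4n}\big)\le b^T(\hat X+\mathrm{Id})b.$$
So Lemma 2 applies to $W=X'+\Lambda$, and
$$\langle A^2,X'\rangle\le\langle A^2,W\rangle\le\|W\|_*\le2\sqrt{2m/t}\,\operatorname{tr}\Lambda.$$
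The claim follows from (4), because $2^{7/4}K_G<6$. □

The first part uses only $O(\sigma^2)$ linear constraints and $n$ semidefinite constraints of order two. Its bound on the loss does not depend on how $f$ was written.

## 5 Lower bound for all liftings

We now show that Theorem 2 is essentially optimal. In Sect. 5.1 the construction of points of $R_d(Y)$ is reduced to finding a matrix that is positive definite on a given family of small subspaces. In Sect. 5.2 such matrices are constructed.

### 5.1 Feasible points on small cubes

Let $v$ be a piecewise analytic lifting, and let $S\subset\{1,\dots,n\}$ and $J\subset\{1,\dots,s\}$. Identify $\mathbb R^S$ with a coordinate subspace. Where $v$ is analytic, let $V_{S,J}(z)$ be the space of germs at $u=0$ of the functions $u\mapsto g(z+u)$ on $\mathbb R^S$, with $g$ an affine combination of $v_J$.

**Definition 5** (*Regular Point*) An interior point $z^0$ of $Z$ is *regular* if $v$ is analytic near $z^0$ and, for all $S$ and $J$, both $\dim V_{S,J}(z)$ and the rank of the Jacobian $\partial v_J/\partial z_S$ are constant near $z^0$.

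The dimension of $V_{S,J}(z)$ is the largest rank of a finite matrix of Taylor coefficients. Both quantities are thus bounded, integer-valued and lower semicontinuous. Therefore the regular points form an open dense set.

**Lemma 3** *Let $z^0$ be regular. Let $X$ be a symmetric matrix indexed by $S$, with entries in $[-1,1]$. Assume that $a^TXa>0$ for every nonzero linear combination $a$ of at most $d$ of the vectors $\nabla v_j(z^0)_S$. Let $Y$ be a cube with free variables $S$, center $\bar z$ sufficiently close to $z^0$ and sufficiently small radius $r$. Then there is $p\in R_d(Y)$ such that*
$$p_j=v_j(\bar z)+\frac{r^2}{2(d+2)}\big\langle(\nabla^2v_j)_S,X\big\rangle$$
*for every component $v_j$ that is a polynomial of degree at most two.*

*Proof* Let $U=[-1,1]^S$, let $\theta$ be uniform in the unit ball of $\mathbb R^d$, and let $\Delta=\sum X_{ij}\partial_i\partial_j$. For polynomials $P$ on $\mathbb R^S$ define
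$$\mathcal L(P)=\sum_{j\ge0}\frac{\mathbb E\theta_1^{2j}}{(2j)!}(\Delta^jP)(0).$$
This functional vanishes on odd powers of $a^Tu$ and maps $(a^Tu)^{2j}$ to $(a^TXa)^j\,\mathbb E\theta_1^{2j}$. In particular $\mathcal L(1)=1$ and $\mathcal L(uu^T)=X/(d+2)$.

Let $|J|\le d$, and let the rows of $A$ be a basis of the row space of $\partial v_J/\partial z_S$ at $z^0$. Then $\Sigma=AXA^T$ is positive definite. Let $\theta'$ consist of the first $\operatorname{rank}A$ coordinates of $\theta$. For every polynomial $P$,
$$\mathcal L\big(P(Au)\big)=\mathbb E\,P(\Sigma^{1/2}\theta'),$$
since both sides agree on powers of linear forms. The support of $\Sigma^{1/2}\theta'$ is a full-dimensional ellipsoid. It lies in $AU$, because the support functions satisfy $(\beta^T\Sigma\beta)^{1/2}\le|A^T\beta|_1$. Hence
$$\mathcal L\big(P(Au)\big)>0\quad\text{if }P\ne0\text{ and }P(Au)\ge0\text{ on }U.\tag{5}$$
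If the rank is zero, (5) concerns constants and is trivial.

For each $J$ choose affine combinations $g_1,g_2,\dots$ of $v_J$ that give a basis of $V_{S,J}(z^0)$. Choose $D\ge2$ so that, for every $J$, their Taylor polynomials of degree $D$ in the variables $S$ are linearly independent. By continuity and regularity, both properties persist at nearby points.

Point evaluations on $U$ span the dual of the polynomials of degree at most $D$. So there is a finitely supported signed measure $\omega$ on $U$ that agrees with $\mathcal L$ on these polynomials. Put
$$p=\int v(\bar z+ru)\,d\omega(u).$$
This point lies in $\operatorname{aff}v(Y)$ and has the stated components.

Suppose that $p_J\notin\operatorname{conv}v_J(Y)$ for a fixed $J$ along a sequence $(\bar z,r)\to(z^0,0)$. By separation and analyticity there are functions $h(u)=\sum_i\alpha_ig_i(\bar z+ru)$ with $h\ge0$ on $U$ and $\int h\,d\omega<0$. Normalize $h$ so that its Taylor polynomial of degree $D$ at $0$ has a coefficient vector of norm one. Then $|\alpha|=O(r^{-D})$, so the Taylor remainder is $O(r)$ in $\mathcal C^1(U)$. A subsequence of the functions $h$ thus converges in $\mathcal C^1(U)$ to a nonzero polynomial $h_0$ of degree at most $D$. It satisfies $h_0\ge0$ on $U$ and $\mathcal L(h_0)\le0$.

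The gradient $\nabla h(u)$ lies in the row space of $\partial v_J/\partial z_S$ at $\bar z+ru$. The rank is constant, so this space converges to the row space of $A$. Therefore $h_0(u)=P(Au)$ for a polynomial $P$, which contradicts (5). □

The passage from a space of analytic functions to its polynomial limit under rescaling is a device of de Boor and Ron [6].

### 5.2 Construction of the matrices

From here on $m$ is sufficiently large, and $c,C$ denote positive absolute constants that may change from line to line. Put
$$k=\lfloor m/3\rfloor,\qquad N=k^7,\qquad n=2N\le m^7,\qquad\ell=\log k.$$
Let $I,I'\subset\{1,\dots,N\}$ be independent random sets, each containing every index independently with probability $\pi=k/N$. For an $N\times N$ matrix $G$ write $B=G_{I,I'}$. Call $(I,I')$ *typical* if:

- (a) $|I|$ and $|I'|$ lie between $k/2$ and $3k/2$;
- (b) all entries of $BB^T-k\,\mathrm{Id}$ and $B^TB-k\,\mathrm{Id}$ are at most $C\sqrt{k\ell}$ in absolute value;
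- (c) the entrywise product of any two or four distinct columns of $G$ indexed by $I'$ has mean at most $k^{-2}$ in absolute value, and likewise for rows indexed by $I$.

**Lemma 4** *There is $G\in\{\pm1\}^{N\times N}$ such that $(I,I')$ is typical with probability at least $1/2$, and*
$$\text{every }p\times q\text{ submatrix of }G\text{ has spectral norm at most }C\sqrt{(p+q)\ell}.\tag{6}$$

*Proof* Take independent uniform signs. A fixed submatrix has norm above $C(\sqrt p+\sqrt q+\tau)$ with probability at most $2e^{-\tau^2}$ [23, Theorem 4.4.5]. With $\tau^2=2(p+q)\log N$, a union bound gives (6) with probability $1-o(1)$.

Chernoff's bound gives (a) and the diagonal part of (b). Given $(I,I')$, the other $O(k^4)$ conditions concern sums of independent signs, to which Hoeffding's inequality applies. So $(I,I')$ is typical with probability $1-o(1)$ over $(G,I,I')$. Markov's inequality yields the required $G$. □

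Fix this $G$. For $\ell\le t\le k$ and a small absolute constant $c_0$, put $\gamma=c_0(kt)^{-1/4}\ell^{-3/2}$ and
$$M_\pm=\begin{pmatrix}\mathrm{Id}+8\gamma^2(BB^T-k\,\mathrm{Id})&\pm\gamma B\\ \pm\gamma B^T&\mathrm{Id}+8\gamma^2(B^TB-k\,\mathrm{Id})\end{pmatrix}.$$
For typical $(I,I')$, all entries of $M_\pm$ lie in $[-2,2]$. The off-diagonal blocks will produce the gap. The diagonal blocks compensate for vectors built from a few rows or columns of $G$, such as the gradients used in Theorem 2. The next lemma shows that no other vector chosen in advance is likely to detect that $M_\pm$ is indefinite.

**Lemma 5** *Let $a,b\in\mathbb Z^N$ have entries of absolute value at most $k^5$, and put $x=a_I$, $y=b_{I'}$. Outside an event of probability $C\ell^2e^{-t}$, every typical $(I,I')$ satisfies*
$$\begin{pmatrix}x\\y\end{pmatrix}^TM_\pm\begin{pmatrix}x\\y\end{pmatrix}\ge\tfrac12\big(|x|^2+|y|^2\big)\quad\text{for both signs}.\tag{7}$$

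*Proof* Below, "with high probability" means outside an event of probability $e^{-t}$. It is used $O(\ell^2)$ times. Primed objects are defined from $b$ and $I'$ as unprimed ones are from $a$ and $I$.

*Step 1: exceptional indices.* Expand $a=\sum_l2^la^l$ in binary, with $L\le C\ell$ levels $a^l\in\{0,\pm1\}^N$ whose nonzero entries have the signs of $a$. Let $n_l=|I\cap\operatorname{supp}a^l|$ and $\mu_l=\mathbb En_l$. Call level $l$ *dense* if $\mu_l\ge8t$. Let $F_0$ be the union of the supports of the other levels, and let $\bar a^l$ be $a^l$ with the entries in $F_0$ set to zero. Define $\bar b^l$ in the same way from $F_0'$, and put
$$F_1=\big\{i:|(G\bar b^l)_i|>N/k^2\text{ for some }l\big\}.$$
Define $F_1'$ using $G^T\bar a^l$. By (6), $\sum_l|G\bar b^l|^2\le CL\ell N^2$. Thus $|F_1|\le C\ell^2k^4\le N/k^2$, and the same holds for $F_1'$.

Let $F=F_0\cup F_1$ and $T=I\cap F$. Then $\mathbb E|T|\le9Lt$. By Chernoff's bound, with high probability
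$$|T|,|T'|\le\tau:=18Lt,$$
and $n_l\ge\mu_l/2$, $n_l'\ge\mu_l'/2$ for all dense levels.

*Step 2: the bilinear form off the exceptional indices.* Fix dense levels $l$ of $a$ and $l'$ of $b$. Put $h_{ij}=a_i^lG_{ij}b_j^{l'}$ for $i\notin F$, $j\notin F'$, and $h_{ij}=0$ otherwise. By Step 1, every row sum and column sum of $h$ is at most $2N/k^2$ in absolute value. Let $\chi_i,\chi_j'$ be the indicators of $I,I'$. For typical $(I,I')$, the sum $\sum\chi_i\chi_j'h_{ij}$ differs from
$$\Xi=\sum_{i,j}(\chi_i-\pi)(\chi_j'-\pi)h_{ij}$$
by at most $\pi(|I|+|I'|+k)\,2N/k^2\le8$.

Symmetrizing in $\chi$ and then in $\chi'$ gives $\|\Xi\|_{L^t}\le4\|\varepsilon^TK\varepsilon'\|_{L^t}$. Here $K=(\chi_i\chi_j'h_{ij})$, and $\varepsilon,\varepsilon'$ are vectors of independent signs. For fixed $K$, the Hanson–Wright inequality [23, Theorem 6.2.1], in moment form, states
$$\|\varepsilon^TK\varepsilon'\|_{L^t}\le C\big(\sqrt t\,\|K\|_F+t\|K\|\big).$$
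Up to signs of rows and columns, the nonzero part of $K$ is a submatrix of $G$ with at most $n_l$ rows and $n'_{l'}$ columns. Moreover $\|n_l\|_{L^t}\le e\mu_l$, since $\mathbb E\exp(tn_l/\mu_l)\le e^{2t}$. Using (6) and $t\le\min\{\mu_l,\mu'_{l'}\}$, we get
$$\|\Xi\|_{L^t}\le C\Big(\sqrt{t\mu_l\mu'_{l'}}+t\sqrt{\ell(\mu_l+\mu'_{l'})}\Big)\le C\sqrt{t\ell\mu_l\mu'_{l'}}.$$
By Markov's inequality and Step 1, $|\sum\chi_i\chi_j'h_{ij}|\le C\sqrt{t\ell n_ln'_{l'}}$ with high probability.

Only dense levels contribute outside $F$ and $F'$, and $\sum_l2^l\sqrt{n_l}\le\sqrt L\,|x|$. Summing over the levels therefore gives
$$\big|x_{I\setminus T}^T\,G_{I\setminus T,I'\setminus T'}\,y_{I'\setminus T'}\big|\le C\sqrt t\,\ell^{3/2}|x||y|.$$
By (6), the block $T\times T'$ obeys the same bound. Inclusion–exclusion now yields
$$|x^TBy|\le|x|\,|(By)_T|+|y|\,|(B^Tx)_{T'}|+C\sqrt t\,\ell^{3/2}|x||y|.\tag{8}$$

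*Step 3: the squares off the exceptional indices.* Condition on a set $I'$ that satisfies its parts of (a) and (c), and assume $y\ne0$. Put $\zeta_i=(G_{i,I'}y)^2/|y|^2$ for $1\le i\le N$. Expanding the powers and using (c), the mean of the $\zeta_i$ is at least $1-2/k$. The mean of the $\zeta_i^2$ is at most $3+k^{-2}|I'|^2\le6$.

Let $\bar\zeta_i=\min\{\zeta_i,\sqrt{k/\tau}\}$, so that $\bar\zeta_i\ge\zeta_i-\zeta_i^2\sqrt{\tau/k}$. The sum $\sum_i\chi_i\bar\zeta_i$ has expectation at least $k-2-6\sqrt{k\tau}$. Its terms are independent and nonnegative, and their second moments add up to at most $6k$. The exponential moment method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, shows that with high probability it falls below its expectation by at most $\sqrt{12kt}$. Deleting the terms in $T$ costs at most $\sqrt{k\tau}$. Hence
$$|(By)_{I\setminus T}|^2\ge\big(k-C\sqrt{kt\ell}\big)|y|^2.\tag{9}$$
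This is trivial for $y=0$. The same argument bounds $|(B^Tx)_{I'\setminus T'}|^2$.

*Step 4: conclusion.* The left side of (7) equals
$$|x|^2+|y|^2\pm2\gamma x^TBy+8\gamma^2\big(|By|^2-k|y|^2+|B^Tx|^2-k|x|^2\big).$$
Insert (8), and use $2\gamma|x||(By)_T|\le\frac18|x|^2+8\gamma^2|(By)_T|^2$ and its counterpart for $T'$. By (9), the expression is at least
$$\Big(\tfrac78-C\gamma\sqrt t\,\ell^{3/2}-C\gamma^2\sqrt{kt\ell}\Big)\big(|x|^2+|y|^2\big).$$
Since $t\le k$, the first factor is at least $1/2$ for small $c_0$. □

Define the $n\times n$ matrix
$$Q=\begin{pmatrix}0&G\\G^T&0\end{pmatrix}.$$
We regard $I$ and $I'$ as subsets of the first and second half of its indices. To pass from single vectors to subspaces we round with respect to a maximal minor, an idea familiar from [2,12].

**Proposition 2** *Let $s\ge n$ vectors in $\mathbb R^n$ be given, and assume $t:=5d\log s\le k$. Then there are a set $S$ of $m$ indices and symmetric matrices $X_\pm$ indexed by $S$, with entries in $[-1,1]$, such that:*

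1. *$a^TX_\pm a>0$ for every nonzero $a\in\mathbb R^S$ that is the restriction of a linear combination of at most $d$ of the given vectors;*
2. *$\pm\langle Q_{S'},(X_\pm)_{S'}\rangle\ge\gamma k^2/16$ for every $S'\subset S$ with $|S\setminus S'|\le k/4$.*

*Proof* Consider all triples $(V,P,\xi)$, where $V$ is the span of at most $d$ given vectors, $P$ is a set of at most $d$ indices, and $\xi\in\mathbb Z^P$ has entries of absolute value at most $k^4$. For each triple choose a vector of $V$ that equals $\xi$ on $P$, if there is one. Round its entries to integers and truncate them to $[-k^5,k^5]$. This gives at most $s^{4d}$ vectors, none depending on $(I,I')$. Since $C\ell^2s^{4d}e^{-t}<1/2$, Lemmas 4 and 5 provide a typical $(I,I')$ for which all of them satisfy (7).

Let $a\ne0$ belong to the restriction of some $V$ to $I\cup I'$, scaled so that $\max|a_i|=k^4$. Take a basis of this restricted space, and let $P\subset I\cup I'$ index a minor of full order and largest absolute value. By Cramer's rule the space has a basis with entries in $[-1,1]$ that restricts to the unit vectors on $P$.

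Round $a_P$ to an integer vector $\xi$. The unique vector of the restricted space that equals $\xi$ on $P$ differs from $a$ by at most $d/2$ in each entry. Hence the rounded vector chosen for $(V,P,\xi)$ has a restriction $\tilde a$ that differs from $a$ by at most $d\le k$ in each entry, no truncation having occurred on $I\cup I'$. Therefore
$$a^TM_\pm a\ge\tfrac12|\tilde a|^2-2|a-\tilde a|_1|a+\tilde a|_1\ge\tfrac12(k^4-k)^2-54k^7>0.$$

Enlarge $I\cup I'$ to a set $S$ of size $m$ and put $X_\pm=\frac12M_\pm\oplus\mathrm{Id}$. The first claim follows. The second follows from (a), since $\pm\langle Q_{S'},(X_\pm)_{S'}\rangle=\gamma|I\cap S'||I'\cap S'|$. □

### 5.3 The optimal loss

**Theorem 3** *For every sufficiently large $m$, the bilinear function $f(z)=\frac12z^TQz$ on $Z=[-1,1]^n$, where $n\le m^7$, has the following property. For every piecewise analytic lifting of $f$ of size $s$ and every $d$, the loss of the lifted scheme of arity $d$ on cubes of dimension $m$ is at least*
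$$\frac{c}{d^{5/4}\log^2m}\left(\frac m{\log s}\right)^{1/4}.$$

*Proof* The loss is at least one. So, for small $c$, we may assume $t=5d\log s\le k$. Apply Proposition 2 to the gradients of the components at a regular point $z^0$. Let $Y$ be the cube with center $z^0$, free variables $S$ and small radius $r$. Lemma 3, applied to $X_+$ and $X_-$, gives two points of $R_d(Y)$ over $z^0$. Comparing their last components shows
$$\operatorname{gap}(Y)\ge\frac{\gamma k^2r^2}{16(d+2)}.$$
By Lemma 1 and (6), $\operatorname{gap}^*(Y)\le m\|Q_S\|r^2\le Cm^{3/2}\ell^{1/2}r^2$. The ratio of these bounds is at least $c(k/t)^{1/4}/(d\ell^2)$. □

Together with Theorem 2, this gives the main result.

**Corollary 1** *Fix $d\ge7$. For a quadratic function of at most $m^7$ variables, consider the infimum of the loss on cubes of dimension $m$, over the schemes of arity $d$ of all piecewise analytic liftings of size at most $s$. Let $\rho(m,s)$ be its supremum over all such functions. For large $m$ and $m^C\le s\le e^m$,*
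$$\frac{c}{d^{5/4}\log^2m}\left(\frac m{\log s}\right)^{1/4}\le\rho(m,s)\le C(\log m)^{1/4}\left(\frac m{\log s}\right)^{1/4}.$$

*Proof* The lower bound is Theorem 3. A quadratic function has a factorization with $O(n^2)$ factors. The upper bound is thus the second part of Theorem 2, with $t=\lfloor c\log s/\log m\rfloor$. □

The fixed variables in Theorem 3 need not have zero width. Giving them radius $r/n^2$ does not decrease the gap, and it increases $\|\hat H\|_{\infty\to1}$ by at most $r^2$. It is essential, however, that the shape of the box can vary. For a quadratic function and a single shape, one can write $\Lambda\pm\hat H$ as sums of squares and add these squares to the lifting, which gives constant loss.

## 6 Size of the cluster

We now translate the loss into numbers of boxes. By (6) we can choose $\lambda=C\sqrt{m\ell}$ with $\lambda\ge\|Q_S\|$ for all sets $S$ of size $m$. Let
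$$f_\lambda(z)=\tfrac12z^TQz+\lambda|z|^2,\qquad z\in Z=[-1,1]^n.$$
For an interior point $z^0$ and $|S|=m$, consider the subproblem
$$\min\big\{f_\lambda(z)-f_\lambda(z^0)-\nabla f_\lambda(z^0)^T(z-z^0):\ z\in Z,\ z_i=z_i^0\text{ for }i\notin S\big\}.\tag{10}$$
Its Hessian has eigenvalues in $[\lambda,3\lambda]$, and its optimal value $0$ is attained at $z^0$. A convexity test on the free variables would solve it without branching.

A lifting of $f_\lambda$ is fixed first, and $z^0$ and $S$ are chosen afterwards. The *lower bound* of a box is obtained by replacing $f_\lambda(z)$ in (10) with its lifted underestimator and minimizing over the box.

**Theorem 4** *Fix $d\ge7$ and let $m$ be sufficiently large. Consider the scheme of arity $d$ of a piecewise analytic lifting of $f_\lambda$ of size $s$, and any regular point $z^0$.*

1. *If $s$ is bounded by a fixed power of $m$, there is a set $S$ such that every sufficiently fine uniform grid on the feasible set of (10) has at least $m^{m/8-o(m)}$ cubes with negative lower bound. For the lifting in the first part of Theorem 2, the number is at most $m^{m/8+o(m)}$ for every $S$.*
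2. *Let $q=\lfloor m/\log^{10}m\rfloor$. If $s\le e^q$, there are a set $S$ and $\varepsilon>0$ such that every partition of the feasible set of (10) into boxes with lower bounds at least $-\varepsilon$ has at least $2^q$ members.*

*Proof* For the first part, apply Proposition 2 to the gradients at $z^0$, so that $t=O(\log m)$. Put
$$\rho=\frac{\gamma k^2}{64(d+2)\lambda m}\ge\frac{c\,(m/t)^{1/4}}{d\log^2m}.$$
If $\rho\ge1$, then $\langle Q_S+2\lambda\,\mathrm{Id},X_-\rangle\le2\lambda m-\gamma k^2/16\le-\gamma k^2/32$. By Lemma 3, a small feasible cube with free variables $S$, center $\bar z$ near $z^0$ and radius $r$ has lower bound at most
$$\lambda\big(\tfrac32|\bar z-z^0|^2-\rho mr^2\big).\tag{11}$$
This is negative if $|\bar z-z^0|\le R:=r\sqrt{\rho m/3}$. For $\rho\ge12$, the grid cubes with such centers cover the ball of radius $R/2$ around $z^0$, which contains a cube of radius $R/(2\sqrt m)$. Their number is therefore at least $(\rho/12)^{m/2}=m^{m/8-o(m)}$.

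For the lifting of Theorem 2, Lemma 1 gives $\operatorname{gap}(Y)\le13\lambda m^{5/4}r^2$ for small $r$. A cube with negative lower bound contains a point $z$ with $\frac\lambda2|z-z^0|^2\le\operatorname{gap}(Y)$. It thus lies within distance $Cm^{5/8}r$ of $z^0$. Comparing volumes, there are at most $(Cm^{1/8})^m$ such cubes.

For the second part, apply Proposition 2 to all vectors obtained from the gradients by setting at most $q$ entries to zero. There are at most $s(n+1)^q$ of them. So $t=O(m/\log^9m)$, and $\rho\ge12$ for large $m$. For every $S'\subset S$ with $|S\setminus S'|\le q$, the matrix $(X_-)_{S'}$ now satisfies the assumptions of Lemma 3. Hence (11) also holds for feasible cubes with free variables $S'$.

Fix a small $r$, and let $Y_0$ be the cube with center $z^0$, free variables $S$ and radius $2r$. Suppose the intersection of a box with $Y_0$ has at least $m-q$ edges of length at least $2r$. Then it contains a cube of radius $r$ with such a set $S'$ of free variables. By (11) and the monotonicity of $R_d$, the lower bound of the box is at most $\lambda mr^2(6-\rho)<-r^2$. So each box with lower bound at least $-\varepsilon:=-r^2$ covers at most a fraction $2^{-q}$ of the volume of $Y_0$. □

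The first part makes precise, for these subproblems and the grids used in cluster analysis [7,24], the remark in [5] on worse than exponential complexity. The second part shows that a nearly exponential number of nodes remains under any rule for branching on the original variables.

## 7 Conclusions and future work

The best worst-case prefactor attainable by a reformulation of bounded arity that is fixed before branching has been determined up to powers of $\log m$. Table 1 collects the bounds. Choosing another factorization cannot remove the square-root loss of McCormick's rules. Adding derivatives and products of factors reduces the loss to a fourth root, and a smaller exponent requires a size exponential in a power of $m$. Constant loss at polynomial cost thus requires leaving this class, for instance by choosing a new diagonal shift on each box.

**Table 1** Loss on small boxes of dimension $m$

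| Scheme | Functions | Loss |
|---|---|---|
| McCormick, any factorization | Example 1 | at least $\sqrt{m/8}$ |
| Lifting of size $O(\sigma^2)$, arity 7 | factorable, $\mathcal C^3$ intrinsic functions | at most $4m^{1/4}$ |
| Best lifting of size $s\in[m^C,e^m]$, fixed arity $d\ge7$, on cubes | worst quadratic, $n\le m^7$ | $(m/\log s)^{1/4}$ up to powers of $\log m$ |
| $\alpha$BB with optimal shift on each box | quadratic | at most $2K_G$ |

Several questions remain. The lower bound uses boxes with $m$ wide edges among about $m^7$ variables, and the optimal exponent in terms of the total number of variables is not determined here. The logarithmic factors and the dependence on $d$ have not been optimized. Theorem 4 does not treat branching on auxiliary variables or domain reduction. Finally, Theorem 2 is asymptotic, and its remainder depends on the factorization. Whether its constraints pay off on boxes of practical size has to be decided by computation.

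## References

1. Adjiman, C.S., Dallwig, S., Floudas, C.A., Neumaier, A.: A global optimization method, αBB, for general twice-differentiable constrained NLPs. I. Theoretical advances. Comput. Chem. Eng. **22**, 1137–1158 (1998)
2. Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. J. Comput. Syst. Sci. **74**, 97–114 (2008)
3. Blekherman, G., Dey, S.S., Molinaro, M., Sun, S.: Sparse PSD approximation of the PSD cone. arXiv:2002.02988 (2020)
4. Boland, N., Dey, S.S., Kalinowski, T., Molinaro, M., Rigterink, F.: Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions. Math. Program. **162**, 523–535 (2017)
5. Bompadre, A., Mitsos, A.: Convergence rate of McCormick relaxations. J. Glob. Optim. **52**, 1–28 (2012)
6. de Boor, C., Ron, A.: On multivariate polynomial interpolation. Constr. Approx. **6**, 287–302 (1990)
7. Du, K., Kearfott, R.B.: The cluster problem in multivariate global optimization. J. Glob. Optim. **5**, 253–265 (1994)
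8. Fawzi, H.: On polyhedral approximations of the positive semidefinite cone. Math. Oper. Res. **46**, 1479–1489 (2021)
9. Griewank, A., Walther, A.: Evaluating Derivatives, 2nd edn. SIAM, Philadelphia (2008)
10. Günlük, O., Jünger, P., Linderoth, J., Lodi, A., Luedtke, J.: Sparse cuts for the positive semidefinite cone. arXiv:2603.09864 (2026)
11. Hertling, P.: A lower bound for range enclosure in interval arithmetic. Theor. Comput. Sci. **279**, 83–95 (2002)
12. Rothvoß, T.: Some 0/1 polytopes need exponential size extended formulations. Math. Program. **142**, 255–268 (2013)
13. Luedtke, J., Namazifar, M., Linderoth, J.: Some results on the strength of relaxations of multilinear functions. Math. Program. **136**, 325–351 (2012)
14. McCormick, G.P.: Computability of global solutions to factorable nonconvex programs: Part I. Convex underestimating problems. Math. Program. **10**, 147–175 (1976)
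15. Najman, J., Mitsos, A.: Convergence analysis of multivariate McCormick relaxations. J. Glob. Optim. **66**, 597–628 (2016)
16. O'Donnell, R., Schramm, T.: Sherali–Adams strikes back. In: Proceedings of the 34th Computational Complexity Conference (2019)
17. Pisier, G.: Grothendieck's theorem, past and present. Bull. Am. Math. Soc. **49**, 237–323 (2012)
18. Sherali, H.D., Tuncbilek, C.H.: A global optimization algorithm for polynomial programming problems using a reformulation-linearization technique. J. Glob. Optim. **2**, 101–112 (1992)
19. Smith, E.M.B., Pantelides, C.C.: A symbolic reformulation/spatial branch-and-bound algorithm for the global optimisation of nonconvex MINLPs. Comput. Chem. Eng. **23**, 457–478 (1999)
20. Song, D., Parrilo, P.A.: On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080 (2021)
21. Tawarmalani, M., Sahinidis, N.V.: A polyhedral branch-and-cut approach to global optimization. Math. Program. **103**, 225–249 (2005)
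22. Tsoukalas, A., Mitsos, A.: Multivariate McCormick relaxations. J. Glob. Optim. **59**, 633–662 (2014)
23. Vershynin, R.: High-Dimensional Probability. Cambridge University Press, Cambridge (2018)
24. Wechsung, A., Schaber, S.D., Barton, P.I.: The cluster problem revisited. J. Glob. Optim. **58**, 429–438 (2014)
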